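\documentclass[11pt]{article}

\usepackage[margin=1.0in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bf Which Sets of RNA Energy Parameters Can Be Learned From Structure?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The energy parameters that reproduce a training set of RNA secondary structures form a polyhedral cone \cite{CA}. We determine exactly which cones arise in the A-U, C-G, G-U base pair counting model. The answer depends on the strength of the wobble pair. Where no pair is destabilizing and G-U is the weakest, every rational polyhedral cone is learned from a single molecule, and the Newton polytope of a sequence can agree with a translate of any lattice polytope. Elsewhere, the minimum free energy of every sequence splits along one fixed decomposition of the parameters, and this restricts what any amount of data can say. For instance, generic stabilizing parameters in which G-U is the strongest pair give only two different predictors. Closure under this decomposition, together with one sign condition on facets, is necessary and sufficient for a rational polyhedral cone to arise. As a by-product, the largest number of vertices of the Newton polytope of a sequence of length at most $n$ is $\Theta(n^{3/2})$.
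\end{abstract}

\section{Introduction}
Prediction of RNA structure by free energy minimization rests on a table of energy parameters. Some of them are measured \cite{Mathews}, and many are fitted to molecules of known structure \cite{Do,Andronescu}. It is therefore worth knowing what structures are able to say about the parameters, even when data are unlimited and free of noise.

Forouzmand and Chitsaz \cite{FC} approached parameter estimation through the Newton polytope of a sequence. Chitsaz and Aminisharifabad \cite{CA} showed that the parameters under which all structures of a training set have minimum free energy form a polyhedral cone. They computed one such cone for the weighted base pair counting model of \cite{NJ}. Nguyen \cite{Nguyen} gave algorithms that test learnability without constructing the polytope. All of these works start from the data and produce the parameters. To our knowledge, the question of which cones can be produced has not been asked.

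The closest results come from parametric analysis. Gusfield, Balasubramanian, and Naor \cite{GBN} found restrictions that the optimality regions of two-parameter alignment obey for all sequences. Barrera-Cruz, Heitsch, and Poznanovi\'c \cite{BHP} described the dominant regions common to all RNA branching polytopes \cite{Drellich}. Pachter and Sturmfels \cite{PS} bounded the number of regions using a theorem of Andrews \cite{Andrews}, and Vinzant \cite{Vinzant} attained that bound for two-parameter alignment of binary sequences. For RNA, Nguyen \cite{Nguyen} notes the lack of results on the complexity of the polytope.

In this paper, we classify the cones that can be learned in the model of \cite{CA}. We first prove an identity that the minimum free energy of every sequence satisfies (Theorem \ref{thm:add}). We then show that this identity and one sign condition are the only obstructions (Theorem \ref{thm:main}). Both are vacuous on the cone $T$ where G-U is the weakest of three stabilizing pairs. There, the minimum free energy can be any concave, homogeneous, piecewise linear function with integer slopes, up to a linear term (Theorem \ref{thm:poly}). Thus the usual assumption that the wobble pair is weakest \cite{Hales} also marks the exact region in which the model is unconstrained. The same construction gives the order of the maximum number of vertices (Theorem \ref{thm:count}).

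\section{Methods}

\subsection{Preliminaries}
A \emph{structure} $s$ of a sequence $x$ is a set of disjoint noncrossing A-U, G-U, and C-G pairs. As in the recursion of \cite{CA}, adjacent positions may pair. We place the positions on a circle and draw pairs as chords, so rotating $x$ does not change its ensemble. The \emph{purines} are A and G.

The feature vector $c(x,s)$ lists the numbers of A-U, G-U, and C-G pairs, \emph{in this order}. For energies $\mathbf h$ we put $w=-\mathbf h=(\alpha,\beta,\gamma)$ and call $\ip{c(x,s)}{w}$ the \emph{score} of $s$. The Newton polytope $\mathcal N(x)$ is the convex hull of the feature vectors. Its support function
\begin{equation}
f_x(w):=\max_s\ip{c(x,s)}{w}
\end{equation}
is minus the minimum free energy, and a structure attaining it is \emph{optimal at} $w$. For a finite training set $D$ of sequence-structure pairs, let
\begin{equation}
K(D):=\{w\in\R^3\mid y\text{ is optimal at }w\text{ for all }(x,y)\in D\}.
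\end{equation}
In the notation of \cite{CA} this is $-H(D)\cup\{0\}$. We write $K(x,y)$ when $D$ has one element. With $v^*:=\{w\mid\ip vw\ge0\}$, the cone $K(D)$ is the intersection of the half-spaces $(c(x,y)-c(x,s))^*$.

\begin{problem}[Realizable Cones]
Determine the sets $K\subseteq\R^3$ that equal $K(D)$ for some finite training set $D$. We call them \emph{realizable}.
\end{problem}

We use the vectors
\begin{gather*}
e_A=(1,0,0),\quad e_U=(1,1,0),\quad e_G=(0,1,1),\quad e_C=(0,0,1),\\
e_W=(0,1,0),\quad \one=(1,1,1).
\end{gather*}
For a nucleotide $X$, the score at $e_X$ is the number of paired copies of $X$. The score at $e_W$ is the number of wobble pairs. For an integer $\rho\ge1$, let
\begin{align}
T&:=\{w\mid 0\le\beta\le\min(\alpha,\gamma)\}=\cone(e_A,e_C,\one),\\
T_\rho&:=\{w\in T\mid \alpha\le\rho\gamma,\ \gamma\le\rho\alpha\}.
\end{align}
Every point of $T$ that is not a multiple of $e_A$ or $e_C$ lies in $T_\rho$ for large $\rho$. We put $t^+=\max(t,0)$ and $t^-=\max(-t,0)$, coordinatewise for vectors. The \emph{mirror symmetry} A$\leftrightarrow$C, U$\leftrightarrow$G preserves the model and exchanges the first and third coordinates.

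\subsection{An identity satisfied by every sequence}
The \emph{special vectors} are $e_U,e_G,e_W,-e_A,-e_W,-e_C$. An \emph{atom} is a point of $T$ or a nonnegative multiple of a special vector. We write every $w\ge0$ as a sum of atoms, called its \emph{components}:
\begin{equation}\label{equ:dec}
w=\begin{cases}
w & \beta\le\min(\alpha,\gamma),\\
(\alpha-\beta+\gamma,\gamma,\gamma)+(\beta-\gamma)e_U & \gamma\le\beta\le\alpha,\\
(\alpha,\alpha,\alpha-\beta+\gamma)+(\beta-\alpha)e_G & \alpha\le\beta\le\gamma,\\
(\alpha-\beta+\gamma)\one+(\beta-\gamma)e_U+(\beta-\alpha)e_G & \max(\alpha,\gamma)\le\beta\le\alpha+\gamma,\\
\alpha e_U+\gamma e_G+(\beta-\alpha-\gamma)e_W & \alpha+\gamma\le\beta.
\end{cases}
\end{equation}
The cases agree where they overlap. The components of an arbitrary $w$ are those of $w^+$ together with $-\alpha^-e_A$, $-\beta^-e_W$, and $-\gamma^-e_C$. (Expanding the component in $T$ in the basis $e_A,e_C,\one$ gives the cluster expansion of type $A_3$ of Fomin and Zelevinsky \cite{FZ}. We do not use this.)

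A convex cone is \emph{saturated} if it contains the components of each of its points. Such a cone is generated by the atoms it contains.

\begin{lemma}\label{lem:exch}
Let $s$ be a structure of $x$ with feature vector $c$.
\begin{enumerate}
\item[(a)] Suppose $s$ has no C-G pair and leaves a U and a purine unpaired. Then $x$ has a structure with features $c+e_A$ or $c+e_W$, according as that purine is A or G.
\item[(b)] If $s$ has a C-G pair and an unpaired U, then $x$ has a structure with features $c+(0,1,-1)$.
\item[(c)] If $s$ has a C-G pair and an A-U pair, then $x$ has a structure with features $c+(-1,1,-1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By repeatedly pairing and removing a U and a purine that are consecutive among the remaining positions, we see that
\begin{equation}\label{equ:match}
\text{any $k$ copies of U can be matched to any $k$ purines without crossings.}
\end{equation}
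For (a), apply (\ref{equ:match}) to the paired positions and the two unpaired ones.

For (b), the C-G chords cut the disc into convex regions. Take the region containing the unpaired U, and a C-G chord on its boundary. Delete that chord and all A-U and G-U pairs in the region. Apply (\ref{equ:match}) to the positions of those A-U and G-U pairs, the freed G, and the unpaired U. The new chords stay inside the region, so they cross no remaining pair.

For (c), delete the A-U pair and apply (b).
\end{proof}

\begin{theorem}[Additivity]\label{thm:add}
If $w$ has components $w_1,\ldots,w_k$, then $f_x(w)=\sum_i f_x(w_i)$ for every sequence $x$. Hence a structure is optimal at $w$ iff it is optimal at every $w_i$, and every $K(D)$ is saturated.
\end{theorem}
\begin{proof}
Pairs of negative weight can be deleted. So $f_x(w)=f_x(w^+)$, and $f_x$ vanishes on the negative special vectors. We may therefore assume $w\ge0$. Note that if some structure is optimal at both $w$ and $e$, then $f_x(w+te)=f_x(w)+tf_x(e)$ for all $t\ge0$. We find such a structure in three situations.

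Let $\beta\ge\gamma$. Among the structures optimal at $w$, take $s$ with the most paired copies of U. If $s$ leaves a U unpaired, then it has no C-G pair by Lemma \ref{lem:exch}(b), and so no unpaired purine by Lemma \ref{lem:exch}(a). Thus either every U is paired or every purine is paired with a U. In both cases $s$ is optimal at $e_U$.

Let $\beta\ge\alpha$. By mirror symmetry, some structure is optimal at both $w$ and $e_G$.

Let $\beta\ge\alpha+\gamma$. Among the structures optimal at $w$, take $s$ with the most G-U pairs. By Lemma \ref{lem:exch}(c) and mirror symmetry, we may assume $s$ has no C-G pair. If $s$ is not optimal at $e_W$, then some G and some U belong to no G-U pair. Delete the A-U pair at that U, if there is one, and apply Lemma \ref{lem:exch}(a). This adds a G-U pair without lowering the score, a contradiction. So $s$ is optimal at $e_W$.

Each line of (\ref{equ:dec}) is obtained from its component in $T$, which is $0$ in the last line, by adding the other terms from left to right. A multiple of $e_U$ is added at a point with $\beta=\gamma$, a multiple of $e_G$ at a point with $\beta=\alpha$, and a multiple of $e_W$ at a point with $\beta=\alpha+\gamma$. This proves the identity. The rest follows because the score of a structure at $w_i$ is at most $f_x(w_i)$.
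\end{proof}

\subsection{Sequences with prescribed alternative folds}\label{sec:scaffold}
For the converse, we need sequences whose optimal structures we control. Let $\bar u$ be the Watson-Crick reverse complement of a word $u$. Given $w$, let $\|u\|$ be the score of the full helix of $u$ with $\bar u$. Each A or U of $u$ contributes $\alpha$ to it, and each C or G contributes $\gamma$. Without wobble pairs, the next lemma is the known invariance of the cancellation norm under free reduction \cite{BGKM,Nie}.

\begin{lemma}\label{lem:cancel}
For $w\in T$ and all words $x,u,x'$, we have $f_{xu\bar ux'}(w)=f_{xx'}(w)+\|u\|$.
\end{lemma}
\begin{proof}
The inequality $\ge$ is clear. For $\le$, induction reduces us to a single letter $u$, and mirror symmetry to $\{u,\bar u\}=\{\mathrm A,\mathrm U\}$. Delete these two letters from an optimal structure. If at most one pair is destroyed, the loss is at most $\alpha$, since $0\le\beta\le\alpha$. Otherwise the deleted A was paired with another U, which we pair with the former partner of the deleted U. No crossing arises because the deleted letters were adjacent. The loss is exactly $\alpha$.
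\end{proof}

A \emph{diagram} is a list of words $z_1,\ldots,z_{2m}$ with a partition of the indices into $m$ two-element sets, called \emph{links}. Two links \emph{cross} if their indices interleave. We give each link a \emph{stem} in $\{\mathrm A,\mathrm G\}^L$, write $u_j$ for the stem of the link containing $j$, and put
\begin{equation}
x=b_1b_2\cdots b_{2m},\qquad b_j=u_j\,z_j\,\bar u_j.
\end{equation}
We call $u_j$ and $\bar u_j$ the \emph{strands} of the block $b_j$.

Choose a set $I$ of pairwise noncrossing links, said to be \emph{joined}. The other links are \emph{apart}. If $j$ belongs to a link that is apart, pair $u_j$ with $\bar u_j$ and fold $z_j$ by itself. If $\{j<j'\}$ is joined, pair $u_j$ with $\bar u_{j'}$, pair $\bar u_j$ with $u_{j'}$, and fold $z_jz_{j'}$ as one word. We call the resulting structures \emph{standard}. The best score of a standard structure is
\begin{equation}\label{equ:std}
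F(w)=\sum_j\big(\|u_j\|+f_{z_j}(w)\big)+\max_I\sum_{\{j<j'\}\in I}g_{jj'}(w),
\end{equation}
where $g_{jj'}:=f_{z_jz_{j'}}-f_{z_j}-f_{z_{j'}}$ is the \emph{gain} of the link.

Long helices also serve as walls between gadgets in the hardness reduction of Chang \cite{Chang}. Here the walls have to hold in the presence of wobble pairs and for a whole cone of weights at once. Random stems achieve this.

\begin{lemma}\label{lem:scaffold}
There is an absolute constant $C_0$ with the following property. Suppose the words of a diagram have length at most $\ell$, where $\ell\ge1$, and $L\ge C_0(\rho\ell+\ln m)$. Then the stems can be chosen so that $f_x=F$ on $T_\rho$.
\end{lemma}
\begin{proof}
For $J\subseteq\{1,\ldots,2m\}$, let $x_J$ be the concatenation of the blocks in $J$, and let $k=|J|$. Define $F_J$ as in (\ref{equ:std}), summing over $j\in J$ and joining only links contained in $J$. A \emph{site} is a link meeting $J$ together with a number $t\in\{1,\ldots,L\}$. Its positions in $x_J$ are the $t$-th letter of each copy of the stem and the complementary letter in each reverse complement, so there are two or four of them. A site is \emph{closed} in a structure if all its positions are paired among themselves.

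\medskip\noindent\emph{Step 1: optimal structures leave few positions unpaired.}
Let $0\ne w\in T_\rho$, and give each letter $X$ the value $\|X\|/2$. The weight of any pair is at most the total value of its two letters. The optimal score of $x_J$ is at least the total value of the strands. Hence the unpaired letters of an optimal structure have total value at most that of the words $z_j$, $j\in J$. Values differ by a factor of at most $\rho$, so at most $\rho k\ell$ positions are unpaired.

\medskip\noindent\emph{Step 2: for suitable stems, all such structures have a closed site.}
Choose all stem letters independently and uniformly from $\{\mathrm A,\mathrm G\}$. For $J\neq\emptyset$, call a noncrossing partial matching of the positions of $x_J$ \emph{bad} if it has no pair within one strand, at most $\rho k\ell$ unpaired positions, and no closed site. This notion does not depend on the letters. No structure has a pair within one strand.

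A bad matching is determined by its dot-bracket string. There are at most $3^{k\ell}$ choices on the words $z_j$, and at most $(2eL/(\rho\ell))^{\rho k\ell}$ choices for the dots among the $2kL$ strand positions. Within a strand, all closing brackets precede all opening brackets. This leaves at most $L+1$ choices for each of the $2k$ strands.

Fix a bad matching. There are at least $kL/2$ sites. For large $C_0$, at most $(\rho+1)k\ell\le kL/4$ of them have a position that is unpaired or is paired into some $z_j$. Each of the others, not being closed, has a position paired with a position of a different site. So the graph that the pairs induce on the sites has at least $kL/4$ nonisolated vertices. Its degrees are at most $4$, so any maximal set of disjoint edges has at least $kL/32$ members. These edges involve disjoint random letters, and each is an allowed base pair with probability at most $3/4$.

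The probability that some bad matching is a structure of $x_J$ is therefore at most $Q^k$, where
\[
Q=3^\ell\Big(\frac{2eL}{\rho\ell}\Big)^{\rho\ell}(L+1)^2\Big(\frac34\Big)^{L/32}.
\]
The positive terms of $\ln(2mQ)$ sum to $O(L\ln C_0/C_0)$, so $2mQ<1/2$ for large $C_0$. Then $\sum_{k\ge1}(2m)^kQ^k<1$. We fix stems for which no $x_J$ has a bad structure.

\medskip\noindent\emph{Step 3: cutting along a closed site.}
Fix $0\ne w\in T_\rho$. We prove $f_{x_J}\le F_J$ at $w$ by induction on $k$, the case $k=0$ being trivial. By Steps 1 and 2, an optimal structure has a closed site. Write the stem of its link as $u=pXq$, where $X$ is the letter at the site.

Suppose the link has one block in $J$. A rotation of $x_J$ reads $X\,(qz\bar q)\,\bar X\,(\bar pRp)$, where $R$ consists of the other blocks in cyclic order. The chord $X\bar X$ separates the two bracketed words. By rotation and Lemma \ref{lem:cancel}, the score is at most $\|u\|+f_z+f_R$.

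Suppose the link has two blocks in $J$. A rotation of $x_J$ reads
\[
X\,(qz\bar q)\,\bar X\,(\bar pRp)\,X\,(qz'\bar q)\,\bar X\,(\bar pR'p).
\]
If each $X$ pairs within its own block, the three regions carry the words $qz\bar q$, $qz'\bar q$, and $\bar pRp\bar pR'p$. The score is then at most $2\|u\|+f_z+f_{z'}+f_{RR'}$. Otherwise the regions carry $qz\bar qqz'\bar q$, $\bar pRp$, and $\bar pR'p$. The score is then at most $2\|u\|+f_{zz'}+f_R+f_{R'}$.

Each of $R$, $R'$, and $RR'$ is a rotation of some $x_{J'}$ with $|J'|<k$, so the induction hypothesis applies to it. Links inside $R$ cross neither the links inside $R'$ nor the link that was cut. Hence each of the three bounds is at most $F_J$. The reverse inequality $f_x\ge F$ holds by definition.
\end{proof}

\subsection{Enforcing one inequality}
Throughout this subsection, $K$ is a saturated rational polyhedral cone. It is generated by finitely many atoms, namely the extreme rays of $K\cap T$ and the special vectors in $K$. We call these its \emph{generators}. Fix $\rho$ so that $T_\rho$ contains all generators in $T$ other than $e_A$ and $e_C$.

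A vector $v$ is \emph{valid} if $K\subseteq v^*$. It is \emph{enforceable} if $K\subseteq K(x,y)\subseteq v^*$ for some pair $(x,y)$. To show that $v$ is enforceable, it suffices to find $y$ and $y'$ such that $c(x,y)-c(x,y')=v$ and $y$ is optimal at every generator. If $K$ is cut out by finitely many enforceable vectors, then it is realizable.

\begin{table}[h]
\begin{center}
\begin{tabular}{|c|cc|cc|}
\hline
$\delta$ & $z$ & $z'$ & pairs when apart & pairs when joined\\
\hline
$(1,0,0)$ & A & U & none & A-U\\
$(0,1,0)$ & G & U & none & G-U\\
$(0,0,1)$ & C & G & none & C-G\\
$(1,-1,0)$ & A & GU & G-U & A-U\\
$(0,-1,1)$ & C & GU & G-U & C-G\\
$(1,-1,1)$ & AC & GU & G-U & A-U, C-G\\
\hline
\end{tabular}
\end{center}
\caption{Six links. For $w\in T$, the listed folds are the best ones for each state, and the gain is $\ip\delta w\ge0$.}
\label{tab:links}
\end{table}

We call the twelve vectors $\pm\delta$ of Table \ref{tab:links} \emph{elementary}. Let $y_\delta$ be the joined fold of $zz'$, and $y_{-\delta}$ the fold when apart. By inspection, for every elementary $d$,
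\begin{equation}\label{equ:elem}
y_d\text{ has feature vector }d^+\text{, and it leaves a letter $X$ unpaired only if }\ip d{e_X}<0.
\end{equation}

\begin{lemma}\label{lem:enforce}
\begin{enumerate}
\item[(a)] Every valid elementary vector is enforceable.
\item[(b)] Suppose that $-e_A\notin K$, and that $e_G\in K$ or $e_W\notin K$. Then every valid integer vector $v=(p,r,-q)$ with $p\ge0$, $q\ge0$, and $p+r\ge0$ is enforceable.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Take $x=zz'$, $y=y_d$, and $y'=y_{-d}$. Every structure of $x$ is contained in $y$ or $y'$, so $y$ is optimal at every nonnegative point of $d^*$. If a negative special vector lies in $d^*$, then by (\ref{equ:elem}) $y$ has no pair of that type and is optimal there too.

(b) Let $N=(r-q)^++q+r^-$ and $M=\rho N$, and take
\begin{equation}
x=\mathrm C^{q}\ \mathrm A^{M+p}\ \mathrm G^{(r-q)^+}\ \mathrm U^{M}\ \mathrm G^{q+r^-}\ \mathrm U^{p+r^+}.
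\end{equation}
This sequence has $N\ge r^+$ copies of G. Using (\ref{equ:match}), let $y$ match all copies of U to all copies of A and $r^+$ copies of G. Let $y'$ match $\mathrm U^M$ to the last $M$ copies of A, match $\mathrm C^q$ to the start of the second G-run, and match the remaining $r^-$ letters of that run into the last U-run. The last step is possible because $p+r\ge0$. Then
\[
c(x,y)=(M+p,r^+,0),\qquad c(x,y')=(M,r^-,q),
\]
and the difference is $v$.

Let $w\in K\cap T_\rho$, and let $s$ be any structure. There are three possibilities.
\begin{itemize}
\item No C is paired. Then $s$ has at most $M+p+r^+$ pairs, of which at most $M+p$ are A-U. So $s$ scores no more than $y$.
\item Some C pairs into the first G-run. That chord encloses every A and no U. So every pair contains a G, and the score is at most $\gamma N\le\alpha M$, which is no more than that of $y$.
\item Some C is paired, and all paired copies of C pair into the second G-run. Then the A-run and the first G-run can pair only with $\mathrm U^M$. The score is at most $M\alpha+q\gamma+r^-\beta$. This is the score of $y'$, which is at most that of $y$ because $v$ is valid.
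\end{itemize}

It remains to check the other generators. The structure $y$ pairs every A and every U and has no C-G pair, so it is optimal at $e_A$, $e_U$, and $-e_C$. If $e_C\in K$, validity gives $q=0$, and $x$ has no C. If $-e_W\in K$, then $r\le0$, and $y$ has no G-U pair. If $e_G\in K$, then $r\ge q$, so every G is in a G-U pair and $y$ is optimal at $e_G$ and $e_W$. By hypothesis, this covers all generators.
\end{proof}

\subsection{Necessary and sufficient condition for realizability}
The nonzero components of $\one+e_W$ are $e_U$ and $e_G$. A saturated cone containing $\one$ and $e_W$ therefore contains $e_U$ and $e_G$, and is three dimensional.

\begin{theorem}[Classification]\label{thm:main}
A set $K\subseteq\R^3$ is realizable iff
\begin{enumerate}
\item[(i)] $K$ is a rational polyhedral cone,
\item[(ii)] $K$ is saturated, and
\item[(iii)] if $K$ contains $\one$ and $e_W$, then no facet of $K$ has an inward normal $v$ with $v_1<0$ and $v_3<0$.
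\end{enumerate}
If in addition $K$ contains none of $e_W,-e_A,-e_C$, then $K=K(x,y)$ for a single pair $(x,y)$. In particular, this holds for every rational polyhedral cone contained in $T$.
\end{theorem}
\begin{proof}
($\Rightarrow$) Let $K=K(D)$. Condition (i) is immediate, and (ii) is Theorem \ref{thm:add}. Suppose (iii) fails at a facet $\Phi$. After scaling, its normal is $v=c(x,y)-c(x,s)$ for some $(x,y)\in D$ and some structure $s$.

Since $y$ is optimal at $e_W$, (\ref{equ:match}) shows that its G-U pairs use every G or every U. By mirror symmetry, assume they use every G. Then $y$ has no C-G pair, so $-e_C\in K(x,y)$. For $w\in K\cap T$ it follows that $(\alpha,\beta,0)\in K(x,y)$, and this point has the component $(\alpha-\beta)e_A$. But $e_A\notin K(x,y)$, because $v_1<0$. Hence $\alpha=\beta$ on $K\cap T$.

The components of a point of $\Phi$ lie in $\Phi$, since their inner products with $v$ are nonnegative and sum to $0$. We have $\ip v\one\ge0$, and
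\[
e_U=\one-e_C,\qquad e_G=\one-e_A,\qquad e_W=\one-e_A-e_C.
\]
So $v$ is orthogonal to no special vector, and $\Phi\subseteq K\cap T$. Thus $\Phi$ spans the plane $\alpha=\beta$, which contradicts $v_3<0$.

\medskip\noindent($\Leftarrow$) Assume (i)--(iii). We use the following consequence of saturation, for $e\in\{e_A,e_W,e_C\}$.
\begin{quote}
(P)\quad If $-e\notin K$, the corresponding coordinate is nonnegative on $K$. If $-e\in K$, then $K$ is closed under setting that coordinate to $0$.
\end{quote}
Indeed, a negative coordinate gives a component in the direction $-e$, which can be omitted from the sum. A positive coordinate can be cancelled by adding a multiple of $-e$.

\medskip\noindent\emph{Case 1: $K$ contains none of $e_W,-e_A,-e_C$.}
Write $K=\bigcap_{v\in V}v^*$ for a finite set $V$ of nonzero integer vectors. We first write each $v$ as a sum of elementary vectors $d$ such that
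\begin{equation}\label{equ:conf}
\ip ve\ge0\ \Longrightarrow\ \ip de\ge0\qquad\text{for }e\in\{e_A,e_U,e_G,e_C,-e_W\}.
\end{equation}
To do so, put $\tau=(v_1,-v_2,v_3)$. The five inner products become $\tau_1$, $\tau_1-\tau_2$, $\tau_3-\tau_2$, $\tau_3$, and $\tau_2$. The elementary vectors become plus or minus the indicator vectors of intervals in $\{1,2,3\}$. For each integer $t\ge1$, take the maximal intervals of $\{i\mid\tau_i\ge t\}$ with sign $+$ and those of $\{i\mid\tau_i\le-t\}$ with sign $-$. These sum to $\tau$. In each summand, every entry and every difference of adjacent entries is zero or has the same sign as in $\tau$. This gives (\ref{equ:conf}).

For each summand $\pm\delta$ of $v$, take the corresponding link of Table \ref{tab:links}, and call it positive or negative according to the sign. List the left words of the positive links, then the left words of the negative links. Continue with the right words of the positive links in reverse order, then those of the negative links in reverse order. Two links now cross iff their signs differ. Concatenate these lists over $v\in V$, and let $x$ be given by Lemma \ref{lem:scaffold}.

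Let $y$ be the standard structure that joins exactly the positive links, so that the link of a summand $d$ has the fold $y_d$. Switching the state of all links of one $v$ changes the feature vector by $-v$. Hence $K(x,y)\subseteq K$.

Conversely, let $w\in K\cap T_\rho$. All gains are nonnegative, and for each $v$ the total gain of the positive links exceeds that of the negative links by $\ip vw\ge0$. So $y$ attains $F(w)=f_x(w)$. If $e_X\in K$ for a nucleotide $X$, then (\ref{equ:conf}) and (\ref{equ:elem}) show that $y$ pairs every $X$. If $-e_W\in K$, they show that $y$ has no G-U pair. Thus $y$ is optimal at all generators, and $K(x,y)=K$.

\medskip\noindent\emph{Case 2: $K$ contains $\one$ and $e_W$.}
Then $K$ contains $e_U$ and $e_G$. The cone $\R^3$ is realized by a single nucleotide. Otherwise, we show that each facet inequality follows from enforceable ones. Let $v$ be an integer inward normal. We have $v_2\ge0$, and by (iii) and mirror symmetry we may assume $v_1\ge0$.
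\begin{itemize}
\item If $v_3\ge0$, then by (P) each coordinate in which $v$ is positive is nonnegative on $K$. So $v$ is a nonnegative combination of valid elementary vectors, and Lemma \ref{lem:enforce}(a) applies.
\item If $v_3<0$ and $-e_A\notin K$, then Lemma \ref{lem:enforce}(b) applies to $v$.
\item If $v_3<0$ and $-e_A\in K$, then $v=(0,r,-q)$ with $r\ge q>0$. So $K$ contains neither $-e_W$ nor $e_C$. For $w\in K$, (P) gives $\beta\ge0$ and $(0,\beta,\gamma)\in K$. The latter point has the component $(\gamma-\beta)^+e_C$, so $\beta\ge\gamma$. Thus $v=q(0,1,-1)+(r-q)(0,1,0)$ is a nonnegative combination of valid elementary vectors.
\end{itemize}

\noindent\emph{Case 3: $K\cap T$ is a face of $T$, possibly $\{0\}$ or $T$.}
Consider the signs of the six numbers $\ip\delta w$. By (\ref{equ:dec}), they determine which special vectors occur among the components of $w$, and which of $e_A,e_C,\one$ occur in its component in $T$. So they determine whether $w\in K$. Hence $K$ is a union of cells of the arrangement of the six planes $\delta^\perp$. The span of $K$ and the span of each of its facets are then spans of cells, and so are intersections of these planes. Thus $K$ is cut out by elementary vectors, and Lemma \ref{lem:enforce}(a) applies.

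\medskip\noindent\emph{Case 4: none of the above.}
Since $K\cap T$ is not a face, it contains a point $w_0$ with $\alpha_0,\gamma_0>0$. If $e_W\in K$, we could raise $\beta_0$ to $\max(\alpha_0,\gamma_0)$ and obtain the component $\min(\alpha_0,\gamma_0)\one$, which is Case 2. So $e_W\notin K$. As we are not in Case 1, we may assume $-e_C\in K$ by mirror symmetry. Then $e_G\notin K$, since $e_G-e_C=e_W$.

Also $-e_A\notin K$. Otherwise (P) would give $\beta e_W\in K$ for all $w\in K$, so $\beta=0$ on $K\cap T$. It would then give $\alpha_0e_A,\gamma_0e_C\in K$, and $K\cap T$ would be the face $\cone(e_A,e_C)$.

Let $K'=K+\cone(e_A,e_U)$. The integer vectors that cut out $K'$ are valid for $K$ and nonnegative on $e_A$, $e_U$, and $-e_C$. By Lemma \ref{lem:enforce}(b) they are enforceable. It remains to cut $K$ out of $K'$ by elementary vectors.

For $w\in K\cap T$, (P) gives $(\alpha,\beta,0)\in K$, so $K$ contains $(\alpha-\beta)e_A$ and $\beta e_U$. Taking $w=w_0$ shows that $K$ contains $e_A$ or $e_U$.
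\begin{itemize}
\item If it contains both, then $K=K'$.
\item If it contains only $e_U$, then $-e_W\notin K$, since $e_U-e_W=e_A$. All generators of $K$ now satisfy $\alpha=\beta$. Hence $K=K'\cap\{\beta\ge\alpha\}$.
\item If it contains only $e_A$, then all generators satisfy $\beta\le0$. We claim $K=K'\cap\{\beta\le0\}$. Take $w+te_A+t'e_U$ with $w\in K$, $t,t'\ge0$, and $\beta+t'\le0$. Replacing the component $\beta e_W$ of $w$ by $(\beta+t')e_W$ shows that $w+t'e_W\in K$. Adding $(t+t')e_A$ proves the claim.\qedhere
\end{itemize}
\end{proof}

\subsection{Shape of the Newton polytope}
By (\ref{equ:match}), the value of $f_x$ at a special vector depends only on the nucleotide counts of $x$. Theorem \ref{thm:add} therefore says that $\mathcal N(x)$ is determined by those counts and by the restriction of $f_x$ to $T$. Up to a linear term, that restriction is arbitrary.

\begin{theorem}[Universality]\label{thm:poly}
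For every polytope $\mathcal P\subset\R^3$ with integer vertices, there are a sequence $x$ and a vector $t\in\Z^3$ such that
\[
f_x(w)=\max_{p\in\mathcal P+t}\ip pw\qquad\text{for all }w\in T.
\]
\end{theorem}
\begin{proof}
Use coordinates $(i,j,k)$ in the lattice basis $(1,-1,0)$, $(0,-1,1)$, $(0,1,0)$. The score of $(i,j,k)$ is $i(\alpha-\beta)+j(\gamma-\beta)+k\beta$, which is nondecreasing in $i,j,k$ for $w\in T$. Translate $\mathcal P$ so that its vertices have nonnegative coordinates.

Let $\Lambda$ be the set of $(i,j)\in\Z_{\ge0}^2$ for which some vertex $(i',j',k)$ has $i'\ge i$ and $j'\ge j$. Let $\pi(i,j)$ be the largest such $k$, and put $\pi=0$ outside $\Lambda$. Define
\[
\omega(i,j)=\pi(i,j)-\max\{\pi(i+1,j),\pi(i,j+1)\}\ge0.
\]
By downward induction, $\pi(i,j)$ is the largest total $\omega$-weight of a chain of points of $\Lambda$ that are all $\ge(i,j)$, in the coordinatewise order. (This is the encoding of a plane partition by last passage times; see \cite{Yel}.)

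Let $n_1$ and $n_2$ be the largest first and second coordinates in $\Lambda$. We use three families of links:
\begin{itemize}
\item $A_i$ for $1\le i\le n_1$, with words A and GU and gain $\alpha-\beta$;
\item $C_j$ for $1\le j\le n_2$, with words C and GU and gain $\gamma-\beta$;
\item $W_{ij}$ for $(i,j)\in\Lambda$, with words $\mathrm G^{\omega(i,j)}$ and $\mathrm U^{\omega(i,j)}$ and gain $\omega(i,j)\beta$.
\end{itemize}
Their ends are placed in three consecutive zones.
\begin{enumerate}
\item For $i=n_1,\ldots,0$, list the left ends of the $W_{ij}$ by decreasing $j$, then the left end of $A_i$ if $i\ge1$.
\item Interleave the right ends of $A_1,\ldots,A_{n_1}$ with the left ends of $C_{n_2},\ldots,C_1$, keeping both orders, so that $A_i$ ends before $C_j$ begins iff $(i,j)\in\Lambda$. This is possible because $\Lambda$ is closed downward.
\item For $j=0,\ldots,n_2$, list the right end of $C_j$ if $j\ge1$, then the right ends of the $W_{ij}$ by increasing $i$.
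\end{enumerate}
The $A_i$ are nested, and so are the $C_j$. The link $A_i$ crosses $C_j$ iff $(i,j)\notin\Lambda$. The link $W_{ij}$ crosses $A_{i'}$ iff $i'>i$, and it crosses $C_{j'}$ iff $j'>j$. Two $W$-links cross iff their indices are incomparable.

In a noncrossing set of links, let $i$ and $j$ be the largest indices of an $A$-link and a $C$-link, taken as $0$ if there is none. Then $(i,j)\in\Lambda$, and the $W$-links form a chain above $(i,j)$. So the total gain is at most the score of $(i,j,\pi(i,j))$. This score is attained by $A_1,\ldots,A_i$, $C_1,\ldots,C_j$, and a best chain. By monotonicity, the maximum in (\ref{equ:std}) equals the support function of $\mathcal P$ on $T$. The first sum in (\ref{equ:std}) equals $\ip tw$ on $T$ for an integer vector $t$.

Subdivide $T$ into finitely many polyhedral cones on which the support function of $\mathcal P$ is linear. Choose $\rho$ so that $T_\rho$ contains all their extreme rays other than $e_A$ and $e_C$, and apply Lemma \ref{lem:scaffold}. Joining all the $A_i$ pairs every A, and joining all the $C_j$ pairs every C. So $f_x=F$ on all the extreme rays. On each cone of the subdivision, $f_x$ is convex, $F$ is linear, and $f_x\ge F$. Hence $f_x=F$ on $T$.
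\end{proof}

\subsection{Number of vertices}
The stems in Lemma \ref{lem:scaffold} are short, which has a quantitative consequence. It also holds when every hairpin loop must have at least $\theta$ nucleotides.

\begin{theorem}\label{thm:count}
For each fixed $\theta\ge0$, the maximum number of vertices of $\mathcal N(x)$ over sequences of length at most $n$ is $\Theta(n^{3/2})$.
\end{theorem}
\begin{proof}
The upper bound is the argument of \cite{PS}. Andrews \cite{Andrews} proved that a $d$-dimensional lattice polytope of volume $\nu$ has $O_d(\nu^{(d-1)/(d+1)})$ vertices, and $\mathcal N(x)\subset[0,n]^3$. A lattice polytope of lower dimension in this cube has $O(n)$ vertices.

For the lower bound we use the arrangement of planes with short integer normals, as Elizalde and Woods \cite{EW} do for inference functions. For large $r$, the interior of $T_2$ contains at least $\kappa r^6$ primitive integer vectors $\xi$ of norm at most $r^2$, where $\kappa>0$ is a constant.

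Let $0<\varepsilon<1$, and let $v$ be primitive with $|v|\le\varepsilon r$. The lattice $v^\perp\cap\Z^3$ has determinant $|v|$ and two independent vectors of norm at most $|v|$. So it contains $O(r^4/|v|)$ of the $\xi$. The sum over all such $v$ is $O(\varepsilon^2r^6)$. Fix $\varepsilon$ so small that at least half of the $\xi$ are orthogonal to no such $v$.

For each of these $\xi$, the lattice $\xi^\perp\cap\Z^3$ has determinant at most $r^2$ and first minimum greater than $\varepsilon r$. By Minkowski's second theorem, it has two independent vectors in
\[
V=\{v\in\Z^3\mid 0<|v|\le2r/\varepsilon\}.
\]
Thus, in the affine plane $\alpha+\gamma=1$, the lines cut out by the $v^\perp$, $v\in V$, have $\Omega(r^6)$ intersection points inside $T_2$. In a fixed generic direction, each such point is the lowest point of a different region. So $\Omega(r^6)$ regions meet the interior of $T_2$.

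For $a\in\Z_{\ge0}^3$, the link with words $\mathrm A^{a_1}\mathrm G^{a_2+a_3}$ and $\mathrm C^{a_3}\mathrm U^{a_1+a_2}$ has gain $\ip aw$ on $T$. Indeed, neither word has a pair of its own, and the full helix between them is optimal at $e_A$, $e_C$, and $\one$. For each $v\in V$, take two crossing links of this kind, with $a=v^++\theta\one$ and $a=v^-+\theta\one$. Concatenate these groups. Lemma \ref{lem:scaffold}, with $m=O(r^3)$ and $\ell,L=O(r)$, gives a sequence of length $O(r^4)$ with
\[
f_x(w)=\text{(a linear function)}+\sum_{v\in V}\ip vw^+\qquad\text{on }T_2.
\]
This value is attained by joining one link in each group. Every pair of that structure encloses at least $\theta$ positions, so the formula also holds under the loop constraint. Different regions have different gradients, and each gradient is a vertex of $\mathcal N(x)$. Taking $r$ of order $n^{1/4}$ completes the proof.
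\end{proof}

\section{Results}
We first compare the classification with the cone that Chitsaz and Aminisharifabad \cite{CA} learned from PDB\_00434, PDB\_00200, and PDB\_00876. After changing sign, reordering the coordinates, and scaling, their five generators are
\[
(1,0,3),\quad(1,0,0),\quad(0,-1,0),\quad(1,1,2),\quad(1,1,1).
\]
Four lie in $T$, and the other is $-e_W$. By Theorem \ref{thm:add} this pattern is forced, since every extreme ray of a saturated cone is an atom. For the same reason, every outward facet normal of a three dimensional $\mathcal N(x)$ lies in $T$ or points in one of the six special directions.

That cone contains none of $e_W,-e_A,-e_C$, so one designed molecule carries exactly the same information as the three natural ones. The same is true of any training set, however large, in which some structure has both an A-U and a C-G pair. Such a structure is not optimal at $-e_A$ or $-e_C$, and by Lemma \ref{lem:exch}(c) it is not optimal at $e_W$.

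Next, consider the stabilizing parameters $\alpha,\beta,\gamma>0$, normalized by $\alpha+\beta+\gamma=1$. The rank of $\beta$ divides this triangle into three parts of equal area.
\begin{itemize}
\item \emph{G-U is the weakest pair.} Every rational convex polygon, segment, or point in this part is realizable. The Turner averages used in \cite{CA}, which are $(2,1,3)$ in our coordinates, lie here.
\item \emph{G-U is in between.} If $\gamma<\beta<\alpha$, the optimal structures of every sequence depend only on $(\alpha-\beta)/\gamma$. If $\alpha<\beta<\gamma$, they depend only on $(\gamma-\beta)/\alpha$. One of the two degrees of freedom cannot be learned.
\item \emph{G-U is the strongest pair.} The optimal structures of every sequence depend only on the sign of $\alpha+\gamma-\beta$.
\end{itemize}
For example,
\[
(2,4,3)=\one+e_U+2e_G\qquad\text{and}\qquad(100,101,2)=\one+99e_U+e_G
\]
disagree on which Watson-Crick pair is stronger, yet they have the same optimal structures on every sequence.

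Finally, condition (iii) does not follow from the other two. The cone generated by $e_W$, $e_U$, $(2,1,1)$, $(1,1,2)$, and $e_G$ is rational and saturated. It contains $\one$ and has a facet with inward normal $(-1,3,-1)$, so it is not realizable. In fact, any realizable cone containing it also contains $(2,1,2)=(1,1,2)+e_A=(2,1,1)+e_C$, because each inward facet normal is nonnegative on $e_A$ or on $e_C$.

\section{Discussion}
We determined all possible outcomes of exact learning in the three-parameter base pair counting model. On $T$, rationality is the only restriction on a learned cone, and integrality is the only restriction on the shape of the Newton polytope. Outside $T$, a training set adds just six bits of information, which record whether it accepts each special vector.

The classification is for the ensemble of \cite{CA}, which has no minimum hairpin length. The exchanges of Lemma \ref{lem:exch} may create short loops, and we do not know the full list of realizable cones when those are forbidden. The positive result persists in part: using the two-link groups from Theorem \ref{thm:count} in Case 1 realizes every rational polyhedral cone inside any $T_\rho$ by one molecule, for every $\theta$. Our sequences are designed, and the theorems do not say which cones are typical of natural RNA. It would also be interesting to find the analogue of Theorem \ref{thm:add} for models with stacking and loop energies.

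\begin{thebibliography}{99}

\bibitem{CA} H. Chitsaz and M. Aminisharifabad. Exact learning of RNA energy parameters from structure. In \emph{RECOMB}, 2014. arXiv:1310.4223.

\bibitem{Mathews} D. H. Mathews, J. Sabina, M. Zuker, and D. H. Turner. Expanded sequence dependence of thermodynamic parameters improves prediction of RNA secondary structure. \emph{J. Mol. Biol.}, 288:911--940, 1999.

\bibitem{Do} C. B. Do, D. A. Woods, and S. Batzoglou. CONTRAfold: RNA secondary structure prediction without physics-based models. \emph{Bioinformatics}, 22:e90--e98, 2006.

\bibitem{Andronescu} M. Andronescu, A. Condon, H. H. Hoos, D. H. Mathews, and K. P. Murphy. Efficient parameter estimation for RNA secondary structure prediction. \emph{Bioinformatics}, 23:i19--i28, 2007.

\bibitem{FC} E. Forouzmand and H. Chitsaz. The RNA Newton polytope and learnability of energy parameters. arXiv:1301.1608, 2013.

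\bibitem{NJ} R. Nussinov and A. B. Jacobson. Fast algorithm for predicting the secondary structure of single-stranded RNA. \emph{Proc. Natl. Acad. Sci. USA}, 77:6309--6313, 1980.

\bibitem{Nguyen} D. D. Nguyen. Polynomial-time parametric optimisation. Bachelor thesis, \'Ecole Polytechnique. arXiv:2304.14962, 2023.

\bibitem{GBN} D. Gusfield, K. Balasubramanian, and D. Naor. Parametric optimization of sequence alignment. \emph{Algorithmica}, 12:312--326, 1994.

\bibitem{BHP} F. Barrera-Cruz, C. Heitsch, and S. Poznanovi\'c. On the structure of RNA branching polytopes. arXiv:1708.05554, 2017.

\bibitem{Drellich} E. Drellich et al. Geometric combinatorics and computational molecular biology: branching polytopes for RNA sequences. arXiv:1509.04090, 2015.

\bibitem{PS} L. Pachter and B. Sturmfels. Parametric inference for biological sequence analysis. \emph{Proc. Natl. Acad. Sci. USA}, 101:16138--16143, 2004.

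\bibitem{Andrews} G. E. Andrews. A lower bound for the volume of strictly convex bodies with many boundary lattice points. \emph{Trans. Amer. Math. Soc.}, 106:270--279, 1963.

\bibitem{Vinzant} C. Vinzant. Lower bounds for optimal alignments of binary sequences. arXiv:0807.0051, 2008.

\bibitem{Hales} J. Hale\v{s} et al. Combinatorial RNA design: designability and structure-approximating algorithm in Watson-Crick and Nussinov-Jacobson energy models. arXiv:1603.03577, 2016.

\bibitem{FZ} S. Fomin and A. Zelevinsky. $Y$-systems and generalized associahedra. \emph{Ann. of Math.}, 158:977--1018, 2003.

\bibitem{BGKM} M. Brandenbursky, \'S. R. Gal, J. K\c{e}dra, and M. Marcinkowski. The cancellation norm and the geometry of bi-invariant word metrics. \emph{Glasg. Math. J.}, 58:153--176, 2016.

\bibitem{Nie} Z. Nie. On the minimum area of null homotopies of curves traced twice. arXiv:1412.0101, 2014.

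\bibitem{Chang} Y.-J. Chang. Hardness of RNA folding problem with four symbols. arXiv:1511.04731, 2015.

\bibitem{Yel} D. Yeliussizov. Enumeration of plane partitions by descents. \emph{J. Combin. Theory Ser. A}, 178, 2021.

\bibitem{EW} S. Elizalde and K. Woods. Bounds on the number of inference functions of a graphical model. arXiv:math/0610233, 2006.

\end{thebibliography}

\end{document}
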